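\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{fact}[definition]{Fact}
\newtheorem{notation}[definition]{Notation}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hH}{\widehat{H}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Near-Optimal Parallel Tomography of Unitaries\\ from a Known Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Parallel circuits learn an arbitrary $d$-dimensional unitary with as few queries as sequential circuits, up to a constant factor. We determine what happens when the unitary is promised to lie in a known linear space $V$ of matrices, such as the span of a given set of Pauli strings. Let $s=\dim V$, and let $m$ be the dimension of the span of the products $X^\dagger Y$ with $X,Y\in V$. We give a parallel protocol that reaches diamond distance $\e$ with $\min\{\sqrt{sm}/\e,\ s/\e^2\}$ queries, up to a factor polylogarithmic in $d$. Throughout the range $s\le m\le s^2$, we construct spaces for which this many parallel queries are necessary. For Pauli spans and Frobenius distance, the upper bound matches this worst-case lower bound up to a constant. A second round of parallel queries lowers the cost to $s/\e$ for every $V$, up to the same polylogarithmic factor. Thus a single round can be worse than two by a factor of nearly $\sqrt s$. The method also learns a Hamiltonian with $s$ known Pauli terms and operator norm at most $1/40$ to $\ell_2$ error $\e$, from one parallel round of $O(s/\e)$ unit-time evolutions. None of the protocols uses inverse or controlled queries.
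\end{abstract}

\section{Introduction}

In \emph{unitary process tomography}, one queries an unknown gate $U\in\mathrm U(d)$ and outputs a classical description of a nearby gate. A \emph{parallel} protocol makes all of its queries at once, so no system has to pass through the gate repeatedly. A \emph{sequential} protocol may process the result of each query before making the next. It is natural to ask how many queries the first restriction costs.

For a completely unknown gate, the answer is now known. Haah, Kothari, O'Donnell and Tang showed that $\Theta(d^2/\e)$ sequential queries are necessary and sufficient for diamond distance $\e$~\cite{HKOT}. Building on~\cite{YRC}, Scully and Zhou gave a parallel protocol with $O(d^2\log(d)/\e)$ queries~\cite{SZ}, and He, Li and Yang independently obtained $O(d^2/\e)$~\cite{HLY}. These results are consistent with the principle of Chiribella, D'Ariano and Perinotti that parallel strategies are optimal for estimating a uniformly random group element under an invariant loss~\cite{CDP}. Scully and Zhou ask which other learning tasks can be parallelized for free, and what happens between the fully parallel and fully sequential regimes.

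Since $d^2$ is exponential in the number of qubits, tomography of larger gates has to use prior knowledge. A basic form of prior knowledge is a linear ansatz $U=\sum_{a=1}^s u_aB_a$ with known matrices $B_a$. The unitaries of this form need not form a group. The representation-theoretic probes of~\cite{YRC,SZ} then have no evident analogue. The sequential method of~\cite{HKOT} also meets an obstacle, because it takes powers of the residual unitary and these leave the ansatz. The obstacle is visible in the bounds of Grewal and Liang~\cite{GL}. They use $\tilde O(s/\e)$ sequential queries when the Pauli support lies in a subgroup of size $s$, and $\tilde O(s^2/\e^2)$ queries for a general support of size $s$. Their algorithms do not need to know the support, whereas ours do.

In this work we answer both questions of~\cite{SZ} for linear ansatzes, in the worst case over the ansatz and up to logarithmic factors. The price of parallelism is governed by how far the ansatz is from being closed under multiplication, and one extra round removes it.

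\begin{definition}[Tomography in a known space]\label{def:problem}
An \emph{$r$-round protocol} alternates $U$-independent operations, which may use arbitrary ancillas, with $r$ layers of queries $U^{\otimes n_1},\dots,U^{\otimes n_r}$. Its query complexity is $n_1+\dots+n_r$. It is \emph{parallel} if $r=1$. Let $V$ be a complex subspace of the $d\times d$ matrices $M_d$ that contains a unitary. A protocol \emph{learns $V$} to error $\e$ in a given distance if, for every unitary $U\in V$, it outputs a unitary within $\e$ of $U$ with probability at least $2/3$.
\end{definition}

Throughout, $d\ge2$ and $0<\e\le1/8$, and implied constants are universal. We write $V^\dagger V$ for the span of $\{X^\dagger Y:X,Y\in V\}$. Its dimension lies between $\dim V$ and $(\dim V)^2$. A \emph{Pauli span} is the span of a set of Pauli strings. Our diamond-distance bounds contain a factor $\Lambda(V)\ge1$, specified in Definition~\ref{def:Lambda}, which satisfies
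\begin{equation}\label{eq:Lambda}
\Lambda(V)=\begin{cases}O(\log^4 d)&\text{for every }V,\\ O(\log d)&\text{for every Pauli span},\\ O(1)&\text{for }V=M_d.\end{cases}
\end{equation}

\begin{theorem}[One round]\label{thm:one}
Let $T(s,m,\e)=\min\{\sqrt{sm}/\e,\ s/\e^2\}$.
\begin{enumerate}
\item[(a)] If $s=\dim V$ and $m=\dim V^\dagger V$, a parallel protocol learns $V$ to diamond distance $\e$ with $O(\Lambda(V)\,T(s,m,\e))$ queries.
\item[(b)] If $V$ is moreover a Pauli span, a parallel protocol learns it to normalized Frobenius distance $\e$ with $O(T(s,m,\e))$ queries.
\item[(c)] For all integers $4\le s\le m\le s^2$, there is a space $V$ with $\dim V\le s$ and $\dim V^\dagger V\le m$ such that, for every $\e$, learning $V$ in parallel takes $\Omega(T(s,m,\e))$ queries in either distance. This holds even with inverse and controlled queries. One can take $V$ to be a Pauli span with $\Lambda(V)=O(\log s)$. Alternatively, one can take a space with $d\le m$.
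\end{enumerate}
\end{theorem}

\begin{theorem}[Two rounds]\label{thm:two}\leavevmode
\begin{enumerate}
\item[(a)] A two-round protocol learns any $s$-dimensional $V$ to diamond distance $\e$ with $O(\Lambda(V)\,s/\e)$ queries. Only classical information passes between the rounds.
\item[(b)] For all sufficiently large $s$, learning the space of diagonal $s\times s$ matrices to diamond distance $\e$ takes $\Omega(s\log(s)/\e)$ queries to $U$, whatever the number of rounds.
\end{enumerate}
\end{theorem}

For a Pauli span with support $S\subseteq\mathbb F_2^{2N}$, we have $m=|S+S|$. At small $\e$, the overhead $\sqrt{m/s}$ in Theorem~\ref{thm:one} is therefore the square root of the doubling constant of $S$. There is no such overhead when $V$ is a $*$-algebra, and $V=M_d$ recovers the bound of~\cite{HLY}. At the other extreme, take $m=s^2$ and $\e\le s^{-1/2}$. The spaces of Theorem~\ref{thm:one}(c) then need $\Omega(s^{3/2}/\e)$ queries in one round, and only $\tilde O(s/\e)$ in two. Theorem~\ref{thm:two}(b) shows that the bound $O(s\log(d)/\e)$ for Pauli spans is attained, including its logarithm, among all protocols without inverse queries.

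The method extends to a nonlinear family, namely evolutions under a Hamiltonian with known terms.

\begin{theorem}[Parallel Hamiltonian learning at a fixed time]\label{thm:ham}
Let $H=\sum_{a=1}^sh_aP_a$, where the $P_a$ are distinct known non-identity Pauli strings, $h\in\mathbb R^s$ is unknown, and $\|H\|\le1/40$. With probability at least $2/3$, one parallel round of $O(s/\e)$ queries to $e^{-iH}$ estimates $h$ to $\ell_2$ error $\e$. With $O(s\log(d)/\e)$ queries, one parallel round estimates $H$ to error $\e$ in operator norm with the same probability.
\end{theorem}

Heisenberg-limited Hamiltonian learning usually interleaves evolutions with controls~\cite{HTFS}. Recent work removes the need for very short evolutions~\cite{SLO}. In Theorem~\ref{thm:ham}, each qudit undergoes the unknown evolution only once.

Our probe combines a coherent state with squeezed states, as in optical interferometry~\cite{Caves}, and it is read out by the joint measurement of continuous-variable dense coding~\cite{BK}. We show that one parallel batch of queries yields an exactly Gaussian linear observation of $U$, even though the reference needed for a precise readout becomes available only after the queries. Successive halving of the error follows~\cite{HKOT}, but here it takes place inside the final measurement. Bounds of the form $\min\{d^{3/2}/\e,d/\e^2\}$ are known for the different task of estimating one output state of an unrestricted unitary~\cite{Chen,HLSZY}.

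\section{Preliminaries}

\subsection{Distances and queries}

\begin{notation}[Norms]
We write $\|X\|$ for the operator norm, $|X|$ for the Hilbert--Schmidt norm, and $\|X\|_2=|X|/\sqrt d$. The diamond distance between the channels of two unitaries is $d_\diamond(U,U')\in[0,2]$. Their normalized Frobenius distance is $d_F(U,U')=\min_\varphi\|U-e^{i\varphi}U'\|_2$. Its square is within a factor of two of the entanglement infidelity. The letters $c,C$ denote positive universal constants.
\end{notation}

\begin{fact}[Diamond distance~\cite{HKOT}]\label{fact:diamond}
If the shortest arc containing the spectrum of $U^\dagger U'$ has length $\omega$, then $d_\diamond(U,U')=2\sin(\min\{\omega,\pi\}/2)$. Consequently,
\[
d_F(U,U')\le d_\diamond(U,U')\le2\|U-U'\|,
\]
and $d_\diamond(U,U')$ is at least the distance between any two eigenvalues of $U^\dagger U'$.
\end{fact}

It is convenient to design protocols with controlled queries. Tang and Wright showed that controls can be removed at the price of a random global phase~\cite{TW}. We need a version that preserves rounds.

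\begin{lemma}[Removing controls]\label{lem:decontrol}
For every $r$-round protocol with $n$ controlled queries, there is an $r$-round protocol with $n$ ordinary queries whose output law on $U$ is the average, over uniform $\varphi$, of the original output law on $e^{i\varphi}U$.
\end{lemma}
\begin{proof}
Purify the protocol. Add a counter $j$, initially zero, and a pool of $n$ qudits in the state $|0\rangle$. Call a query slot idle if its control is off. In each layer, coherently swap the $i$th idle slot with pool qudit $j+i$. Then query every slot, swap back, and add the number of idle slots to $j$.

A branch with $j$ idle slots in total leaves the new registers in the state $|j\rangle(U|0\rangle)^{\otimes j}|0\rangle^{\otimes(n-j)}$. These states are orthonormal, so discarding them removes exactly the coherences between different values of $j$. Replacing $U$ by $e^{i\varphi}U$ multiplies the same branch by $e^{i(n-j)\varphi}$, so averaging over $\varphi$ has the same effect.
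\end{proof}

Regard $M_d\cong\C^d\otimes\C^d$ as a one-particle Hilbert space on which $U$ acts by left multiplication. On its symmetric Fock space, let $\Gamma(U)=\bigoplus_{k\ge0}(U\otimes I)^{\otimes k}$.

\begin{lemma}[Particles as queries]\label{lem:fock}
Suppose a state of several such Fock spaces and an ancilla has mean total particle number at most $\bar n\ge1$. The state obtained by applying $\Gamma(U)$ to every Fock space can be prepared, within trace distance $1/100$, by one layer of $O(\bar n)$ controlled queries.
\end{lemma}
\begin{proof}
Project onto at most $n=\lceil10^4\bar n\rceil$ particles and normalize. By Markov's inequality, a purification moves by at most $1/100$ in trace distance. A tensor product of Fock spaces is a single Fock space whose particles carry an additional label. Encode its $k$-particle sector in the first $k$ of $n$ slots, with exactly those controls switched on.
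\end{proof}

\subsection{Gaussian elements of $V$}

The next lemma is the Kiefer--Wolfowitz argument from optimal design~\cite{KW}.

\begin{lemma}[Choice of input]\label{lem:design}
There is a density matrix $\rho$ such that $\Tr(\rho X^\dagger Y)$ is an inner product on $V$, and every orthonormal basis $B_1,\dots,B_s$ for it satisfies $\sum_aB_a^\dagger B_a\preceq sI$.
\end{lemma}
\begin{proof}
Choose $\rho$ to maximize the Gram determinant of a fixed basis of $V$. The maximum is positive, as $\rho=I/d$ shows. The derivative of the log determinant in the direction $|u\rangle\langle u|-\rho$ is $\sum_a\langle u|B_a^\dagger B_a|u\rangle-s$. It is nonpositive for every unit vector $u$.
\end{proof}

Fix such a $\rho$, taking $\rho=I/d$ for Pauli spans and for $M_d$. Put $\phi=\sqrt\rho$. This is a unit vector of $M_d$, and the norm of the chosen inner product is $|X\phi|$. All Gaussian vectors in complex spaces below are circularly symmetric. A standard one has independent coordinates $g_a$ with $\E|g_a|^2=1$.

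\begin{fact}[Matrix Gaussian series~\cite{Tropp}]\label{fact:tropp}
Let $A_a\in M_d$ satisfy $\|\sum_aA_aA_a^\dagger\|\le v$ and $\|\sum_aA_a^\dagger A_a\|\le v$. Then $\Pr(\|\sum_ag_aA_a\|\ge x)\le2d\,e^{-x^2/(2v)}$ for all $x>0$.
\end{fact}

\begin{definition}[$\Lambda(V)$]\label{def:Lambda}
Let $G=\sum_ag_aB_a$ be a standard Gaussian element of $V$. Set
\[
\Lambda(V)=\min\bigl\{\E\|G\|^2/s,\ \log^4(2d)\bigr\}.
\]
\end{definition}

We have $\Lambda(V)\ge1$ because $\|G\|\ge|G\phi|$. For a Pauli span, Fact~\ref{fact:tropp} gives $\E\|G\|^2=O(s\log d)$. For $V=M_d$, the matrix $G/\sqrt d$ has independent standard Gaussian entries, so $\E\|G\|^2=O(d^2)$. This proves~\eqref{eq:Lambda}.

\section{Results}

\subsection{The probe and its readout}

\begin{definition}[Batch]
Let $\cS\subseteq M_d$ be a subspace with orthogonal projector $\Pi$, and let $\lambda>0$ and $\nu=e^{2\xi}\ge1$. Pair each mode of an orthonormal basis of $\cS$ with an ancillary mode. Prepare each pair in a two-mode squeezed vacuum with squeezing parameter $\xi$, and leave the modes of $\cS^\perp$ in the vacuum. Displace the non-ancillary modes by $\sqrt\lambda\,\phi$ and apply $\Gamma(U)$ to them. We call the result a \emph{batch} with parameters $(\cS,\lambda,\nu)$.
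\end{definition}

The mean number of particles on which $U$ acts is
\begin{equation}\label{eq:cost}
\lambda+\sinh^2(\xi)\dim\cS\le\lambda+(\nu-1)\dim\cS.
\end{equation}
The cost of a batch is thus additive in $\lambda$ and $\nu$. The next proposition shows that its precision is governed by their product.

\begin{proposition}[Gaussian readout]\label{prop:readout}
For any unitary $\hU$, chosen after the queries, a batch can be measured to give
\[
y=\Pi\hU^\dagger U\phi+Z,
\]
where $Z$ is a centered Gaussian vector in $\cS$ with the following properties.
\begin{enumerate}
\item[(i)] If $\nu\|U-\hU\|\le2$, the covariance of $Z$ is at most $4/(\lambda\nu)$ times the identity.
\item[(ii)] If $\phi=I/\sqrt d$ and $\nu\|U-\hU\|_2\le2$, then $\E|\langle E\phi,Z\rangle|^2\le4/(\lambda\nu)$ for every unitary $E$ with $E\phi\in\cS$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $a$ and $b$ be the vectors of annihilation operators of the queried and ancillary modes, with daggers taken componentwise. We regard $b^\dagger$ as $\cS$-valued. In the Heisenberg picture, the preparation expresses them in terms of vacuum modes $a_0,b_0$:
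\begin{align*}
a&=\sqrt\lambda\,\phi+(I-\Pi)a_0+\cosh\xi\;\Pi a_0+\sinh\xi\;b_0^\dagger,\\
b^\dagger&=\cosh\xi\;b_0^\dagger+\sinh\xi\;\Pi a_0.
\end{align*}
After the queries, apply $\Gamma(\hU^\dagger)$. The combined effect is $a\mapsto Wa$ with $W=\hU^\dagger U$.

The components of $Y=\Pi Wa-b^\dagger$ satisfy $[Y_i,Y_j]=0$ and $[Y_i,Y_j^\dagger]=\delta_{ij}-\delta_{ij}=0$. Their real and imaginary parts can therefore be measured jointly. Let $y$ be the outcome divided by $\sqrt\lambda$. For some matrix $K'$,
\[
Y=\sqrt\lambda\,\Pi W\phi+K'a_0+Kb_0^\dagger,\qquad K=\sinh\xi\;\Pi(W-I)\Pi-e^{-\xi}\Pi.
\]
Commuting quadratures have a jointly Gaussian law in the vacuum. For the centered part $Y'$ of $Y$, the vacuum moments are $\langle Y'_iY'_j\rangle=0$ and $\langle Y_j'^\dagger Y'_i\rangle=(KK^\dagger)_{ij}$. Hence $Z$ is circularly symmetric with covariance $KK^\dagger/\lambda$.

For $X\in\cS$,
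\[
|K^\dagger X|\le\nu^{-1/2}|X|+\tfrac12\nu^{1/2}\,|(W^\dagger-I)X|.
\]
Part (i) follows from $|(W^\dagger-I)X|\le\|U-\hU\|\,|X|$. Part (ii) follows from $|(W^\dagger-I)E\phi|=\|U-\hU\|_2$.
\end{proof}

When $\nu=1$, the conditions on $U-\hU$ hold automatically.

\begin{definition}[$\sigma$-sample]
A \emph{$\sigma$-sample} of $U$ is a matrix $U+Z$, where $Z$ is a centered Gaussian element of $V$ whose covariance, in the inner product of Lemma~\ref{lem:design}, is at most $\sigma^2$ times the identity. The covariance may depend on $U$.
\end{definition}

\begin{lemma}[From a batch to a sample]\label{lem:sample}
Suppose $\nu\|U-\hU\|\le2$, and suppose some unitary $U_*$ satisfies $U_*^\dagger V\phi\subseteq\cS$ and $\|\hU-U_*\|\le1/2$. Then the batch yields a $\sigma$-sample of $U\in V$ with $\sigma^2=16/(\lambda\nu)$. The procedure does not use $U_*$.
\end{lemma}
\begin{proof}
The known linear map $\Phi(X)=\Pi\hU^\dagger X\phi$ on $V$ satisfies
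\[
|\Phi(X)|\ge|U_*^\dagger X\phi|-|(\hU-U_*)^\dagger X\phi|\ge\tfrac12|X\phi|.
\]
Its pseudoinverse is therefore a left inverse of norm at most $2$. Apply it to $y=\Phi(U)+Z$ and use Proposition~\ref{prop:readout}(i).
\end{proof}

The condition $U_*^\dagger V\phi\subseteq\cS$ is what distinguishes one round from two. With a rough estimate of $U$ available before the queries, it can be met by squeezing $s$ modes. Without such an estimate, we squeeze all of $V^\dagger V\phi$.

\subsection{Proof of the upper bounds in Theorems~\ref{thm:one} and~\ref{thm:two}}\label{sec:upper}

It remains to turn samples into an estimate in operator norm.

\begin{proposition}[Rounding to a unitary]\label{prop:round}
Let $(L,\kappa)$ be either of the pairs
\[
\bigl(1,\ 4\,\E\|G\|^2\bigr)\qquad\text{or}\qquad\bigl(\lfloor\log_2d\rfloor+1,\ Cs\log^3(2d)\bigr),
\]
and let $\delta,\eta\in(0,1)$. From $L$ independent $\sigma$-samples of a unitary $U\in V$ with $\sigma^2\le\eta^2\delta^2/\kappa$, one can compute a unitary $\hU$ such that $\|\hU-U\|\le\delta$ with probability at least $1-\eta$.
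\end{proposition}

The proof is in Appendix~\ref{app:round}. The second pair is needed because Lemma~\ref{lem:design} controls $\sum_aB_a^\dagger B_a$ but not $\sum_aB_aB_a^\dagger$, so some rows of a sample can be very noisy. The argument has three steps:
\begin{enumerate}
\item A trace bound shows that at least half of the rows have little noise.
\item After estimating those rows, unitarity confines the other rows to a square block of at most half the size. We repeat on that block with a fresh sample.
\item Earlier errors affect the next block only to second order, so they do not compound geometrically.
\end{enumerate}

\begin{definition}[The protocols]\label{def:protocol}
Fix $(L,\kappa)$. Put $\delta_j=2^{-j-2}$, and let $J$ be the least integer with $\delta_J\le\e/2$. For $0\le j\le J$, put
\[
\eta_j=\frac1{8(J-j+1)^2},\qquad t_j=\frac{16\kappa}{\eta_j^2\delta_j^2}.
\]
Stage $j$ uses $L$ batches with parameters $(\cS_j,t_j/\nu_j,\nu_j)$. It reads them out using the previous estimate $\hU_{j-1}$ and rounds the samples to a new estimate $\hU_j$. Start with $\hU_{-1}=I$, $\cS_0=V\phi$ and $\nu_0=1$. For $j\ge1$, use
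\[
(\cS_j,D)=\begin{cases}(V^\dagger V\phi,\ m)&\text{in the one-round protocol},\\ (\hU_0^\dagger V\phi,\ s)&\text{in the two-round protocol},\end{cases}
\]
and let $\nu_j$ be the point of $[1,1/\delta_j]$ closest to $\sqrt{t_j/D}$.
\end{definition}

In the first protocol, no batch depends on a measurement outcome, so all queries are made at once. In the second, stage $0$ is the first round and all other stages together form the second round.

\begin{proof}[Proof of Theorems~\ref{thm:one}(a) and~\ref{thm:two}(a)]
We first analyze the ideal batches. We claim that $\|\hU_j-U\|\le\delta_j$ for all $j$, except with probability $\sum_j\eta_j<1/4$.

At stage $0$, Lemma~\ref{lem:sample} applies with $U_*=I$. For $j\ge1$, suppose all earlier stages succeeded. Then $\nu_j\|U-\hU_{j-1}\|\le2$. Lemma~\ref{lem:sample} applies with $U_*=U$ in the one-round protocol. It applies with $U_*=\hU_0$ in the two-round protocol, because $\|\hU_{j-1}-\hU_0\|\le1/2$. Conditionally on the past, we get $L$ independent samples with $\sigma^2=\eta_j^2\delta_j^2/\kappa$. Proposition~\ref{prop:round} proves the claim. By Fact~\ref{fact:diamond}, success gives $d_\diamond(U,\hU_J)\le\e$.

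By~\eqref{eq:cost} and the choice of $\nu_j$, each batch at stage $j$ has mean particle number
\[
O\bigl(\min\{t_j,\ t_j\delta_j+\sqrt{t_jD}\}\bigr).
\]
Since $1/\delta_j=2^{j-J}/\delta_J$ and $1/\eta_j$ is polynomial in $J-j$, the total over all batches is
\begin{equation}\label{eq:total}
O\left(L\min\left\{\frac{\kappa}{\e^2},\ \frac{\kappa+\sqrt{\kappa D}}{\e}\right\}\right).
\end{equation}
For the better of the two pairs in Proposition~\ref{prop:round}, this is $O(\Lambda(V)\,T(s,D,\e))$, as $D\ge s$.

Lemma~\ref{lem:fock} implements each round with controlled queries and adds at most $1/100$ per round to the failure probability. Lemma~\ref{lem:decontrol} removes the controls. This is harmless because $e^{i\varphi}U\in V$ defines the same channel as $U$.

The pool in Lemma~\ref{lem:decontrol} need not be kept between the two rounds. Each pool qudit is used at most once, and the counter can be measured after round one at no cost only if the rounds may have independent phases. To allow this, repeat stage $0$ inside the second round and use its new output as the reference for stage $1$. The first round is then used only to choose the complex subspace $\hU_0^\dagger V\phi$, which does not depend on the phase of $\hU_0$. The analysis applies with $U_*$ equal to the appropriate phase multiple of $\hU_0$. We may therefore apply Lemma~\ref{lem:decontrol} to the two rounds separately, passing only $\hU_0$ between them. The extra stage preserves~\eqref{eq:total} and adds $\eta_0\le1/72$ to the failure probability, which remains below $1/3$.
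\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(b)]
Let $P_1,\dots,P_s$ be the Pauli basis of $V$. Use the one-round batches with $L=1$ and $\kappa=s$, and change the post-processing as follows. We keep $\hU_j\in V$ for every $j\ge0$, so that $\hU_{j-1}^\dagger P_a\phi\in\cS_j$ at every stage. Form
\[
X=\sum_a\langle\hU_{j-1}^\dagger P_a\phi,\ y\rangle\,P_a,
\]
and let $\hU_j$ be a unitary of $V$ nearest to $X$ in $\|\cdot\|_2$.

The mean of $X$ is $U$. If $j=0$ or $\|\hU_{j-1}-U\|_2\le2\delta_j$, Proposition~\ref{prop:readout}(ii) gives $\E\|X-U\|_2^2\le4s/t_j$. Since $\|\hU_j-U\|_2\le2\|X-U\|_2$, Markov's inequality gives $\|\hU_j-U\|_2\le\delta_j$ except with probability $\eta_j$. Conclude by~\eqref{eq:total} and Lemmas~\ref{lem:decontrol} and~\ref{lem:fock}.
\end{proof}

\subsection{Proof of the lower bound in Theorem~\ref{thm:one}}

The hard instances perform many small rotations about a common unknown axis. Once the axis is known, the rotations are easy to estimate. The following lemma shows that no single probe is very sensitive to all of the possible axes.

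\begin{lemma}[Collective fluctuations]\label{lem:fluct}
Let $R_1,\dots,R_q$ be Hermitian unitaries such that $\sum_a\langle u|R_a|u\rangle^2\le\beta$ for every unit vector $u$. On $k$ copies, let $J_a=\sum_{i=1}^k\varsigma_iR_a^{(i)}$, where $\varsigma_i\in\{\pm1\}$. Then
\[
\sum_{a=1}^qJ_a^2\preceq(2kq+\beta k^2)I.
\]
\end{lemma}
\begin{proof}
Let $\Psi$ be a top eigenvector of $\sum_aJ_a^2$, with eigenvalue $E$. Choose a unit product vector $v$ maximizing $|\langle\Psi|v\rangle|$, with its phase fixed so that $\gamma=\langle\Psi|v\rangle>0$. For real $t$, the vector $e^{tJ_a}v$ is also a product vector. Therefore
\[
\operatorname{Re}\langle\Psi|e^{tJ_a}|v\rangle\le\gamma\,\langle v|e^{2tJ_a}|v\rangle^{1/2},
\]
with equality at $t=0$. Comparing second derivatives at $0$ gives
\[
\operatorname{Re}\langle\Psi|J_a^2|v\rangle\le\gamma\bigl(2\operatorname{Var}_v(J_a)+\langle v|J_a|v\rangle^2\bigr).
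\]
Since $v$ is a product vector, $\operatorname{Var}_v(J_a)\le k$. The triangle inequality in $\mathbb R^q$ gives $\sum_a\langle v|J_a|v\rangle^2\le\beta k^2$. Summing over $a$ yields $\gamma E\le\gamma(2kq+\beta k^2)$.
\end{proof}

We use two families of traceless $R_a$ with $\beta=O(1)$. The first consists of $q$ pairwise anticommuting Pauli strings. Here $(\sum_ac_aR_a)^2=(\sum_ac_a^2)I$ for real $c_a$, so $\beta=1$.

The second consists of independent Haar-random conjugates of a traceless reflection on $\C^{2q}$. For a fixed unit vector $u$, concentration on the sphere gives $\E\exp(cq\langle u|R_a|u\rangle^2)\le2$. Hence $\sum_a\langle u|R_a|u\rangle^2>t$ with probability at most $2^qe^{-cqt}$. Take a $1/4$-net of the unit sphere with at most $9^{4q}$ points. For a large constant $t$, some choice of the $R_a$ makes the sum at most $t$ throughout the net. The norm of a Hermitian matrix is at most twice its largest absolute expectation on this net. Thus $\|\sum_ac_aR_a\|\le2\sqrt t$ for all real unit vectors $c$, and $\beta\le4t$.

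\begin{proof}[Proof of Theorem~\ref{thm:one}(c)]
Let $b$ be the power of two in $(s/8,s/4]$, and let $q=\max\{1,\lfloor m/(8s)\rfloor\}\le b$. Define
\[
V=\operatorname{span}\bigl(\{R_a\otimes I:1\le a\le q\}\cup\{I\otimes|j\rangle\langle j|:1\le j\le b\}\bigr).
\]
Then $\dim V\le q+b\le s$ and $\dim V^\dagger V\le q^2+qb+b\le3qb\le m$. With the first family, $V$ is a Pauli span. Its Gaussian element is the sum of an anticommuting part of mean squared norm $O(q)$ and a diagonal part of mean squared norm $O(b\log(2b))$. Hence $\Lambda(V)=O(\log s)$. With the second family, $d=2qb\le m$.

Let $\theta=\arcsin(4\e)\le\pi/6$. For $1\le a\le q$ and $x\in\{\pm1\}^b$, the space $V$ contains the unitary
\[
U_{a,x}=\cos\theta\;R_a\otimes I+i\sin\theta\;I\otimes\diag(x)=(R_a\otimes I)\,e^{i\theta R_a\otimes\diag(x)}.
\]
If $x$ and $x'$ differ in a fraction $h$ of their coordinates, then $d_F(U_{a,x},U_{a,x'})^2=4h\sin^2\theta$.

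Choose $a$ and $x$ uniformly, and reveal $a$ after the queries. From an estimate with Frobenius error at most $\e$, the nearest $U_{a,x'}$ has $h\le1/16$. A successful protocol therefore guesses a uniformly chosen bit of $x$ with probability at least $\frac23\cdot\frac{15}{16}=\frac58$. Let $\psi$ be its purified probe and $n$ its number of queries. Flipping bit $j$ multiplies $U_{a,x}$ on the right by $W=e^{-2i\theta x_jR_a\otimes|j\rangle\langle j|}$. The two output states have average trace distance at least $1/4$, so
\begin{equation}\label{eq:assouad}
\E_{a,x,j}\|(W^{\otimes n}-I)\psi\|^2\ge\frac1{16}.
\end{equation}

Decompose $\psi$ according to the values of the $n$ registers $\C^b$. The components are orthogonal, and $W^{\otimes n}$ preserves this decomposition. Consider a normalized component in which $k_j$ of these registers have the value $j$. On it, $W^{\otimes n}=e^{-2i\theta x_jJ_a}$, with $J_a$ acting on those $k_j$ slots. By Lemma~\ref{lem:fluct}, its squared displacement, averaged over $a$, is at most
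\[
\min\bigl\{4,\ 4\theta^2(2k_j+\beta k_j^2/q)\bigr\}\le\bigl(8\theta^2+4\theta\sqrt{\beta/q}\bigr)k_j.
\]
Since $\sum_jk_j=n$, equation~\eqref{eq:assouad} gives
\[
\frac1{16}\le\frac nb\bigl(8\theta^2+4\theta\sqrt{\beta/q}\bigr).
\]
Now $\theta=\Theta(\e)$, $b=\Theta(s)$ and $q=\Theta(m/s)$, so $n=\Omega(T(s,m,\e))$. Fact~\ref{fact:diamond} transfers this bound to diamond distance.

Finally, $U_{a,x}^\dagger=U_{a,-x}$. If inverse and controlled queries are allowed, decompose $\psi$ also according to the control registers. Such queries only change the signs $\varsigma_i$ in Lemma~\ref{lem:fluct} or reduce the numbers $k_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ham}}

The observation is now a nonlinear function of $H$. Inverting such a function could introduce a bias that is large in operator norm. We avoid this by using that the function is holomorphic and the noise is circularly symmetric.

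\begin{fact}[Maurey's observation; see {\cite[Proposition~8]{EL}} or {\cite[Proposition~3.1]{BiK}}]\label{fact:maurey}
Let $M$ be a continuous martingale in $\mathbb R^k$ with $M_0=0$ and quadratic variation $[M]_1\preceq vI$. Then, possibly on a larger probability space, $M_1$ is the average of two $N(0,vI)$ vectors, which need not be independent.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:ham}]
Let $V=\operatorname{span}\{I,P_1,\dots,P_s\}$ and $\phi=I/\sqrt d$. Then $\Pi$ will be the orthogonal projection onto $V=V\phi$. By Lemma~\ref{lem:decontrol}, it suffices to handle controlled queries to $U=e^{i\varphi}e^{-iH}$ for every $\varphi$.

\underline{Step 1: The global phase.} A batch with $\cS=\C\phi$, $\nu=1$ and constant $\lambda$ estimates $\Tr(U)/d$ within $1/40$ with probability at least $0.99$. The estimate is then within $1/20$ of $e^{i\varphi}$. Its argument $\widehat\varphi$ satisfies $e^{-i\widehat\varphi}U=e^{-iH_1}$, where $H_1-H$ is a real multiple of $I$ and $\|H_1\|\le1/10$. We absorb $e^{i\widehat\varphi}$ into all later readout unitaries. It suffices to estimate $H_1$ within $\e/2$ and output the traceless part.

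\underline{Step 2: The observation map.} Run stages $j=2,\dots,J$ of Definition~\ref{def:protocol} with $L=1$, $\cS_j=V\phi$ and $D=s+1$. None of these batches depends on an outcome, so they share one round with the batch of Step 1. Let $\Omega=\{X\in V:\|X\|\le1/5\}$. We maintain a Hermitian estimate $\hH\in\Omega$, initially $0$, which is within $2\delta_j$ of $H_1$ at the start of stage $j$, in the norm under consideration.

Read out stage $j$ using $e^{-i\hH}$. Duhamel's formula bounds $e^{-i\hH}-e^{-iH_1}$ by $\hH-H_1$ in both norms. Thus the relevant part of Proposition~\ref{prop:readout} applies. Identifying $X\phi$ with $X$, we observe
\[
y=F(H_1)+Z,\qquad F(X)=\Pi\bigl(e^{i\hH}e^{-iX}\bigr).
\]
The derivative of this holomorphic map $F:V\to V$ is
\[
F'(X)[E]=-i\,\Pi\int_0^1e^{i\hH}e^{-itX}Ee^{-i(1-t)X}\,\mathrm dt.
\]
For $X\in\Omega$, it follows that $\|F'(X)[E]+iE\|_2\le(e^{2/5}-1)\|E\|_2$, and $e^{2/5}-1<1/2$. Hence, on a convex neighborhood of $\Omega$,
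\begin{equation}\label{eq:bilip}
\|F(X)-F(X')\|_2\ge\tfrac12\|X-X'\|_2.
\end{equation}
There $F$ has a holomorphic inverse whose derivative has norm at most $2$.

\underline{Step 3: Error in $\ell_2$.} Take $\kappa=4(s+1)$. Let the new estimate minimize $\|F(X)-y\|_2$ over Hermitian $X\in\Omega$. By~\eqref{eq:bilip}, its error is at most $4\|Z\|_2$. Proposition~\ref{prop:readout}(ii) gives $\E\|Z\|_2^2\le4(s+1)/t_j$. The error therefore exceeds $\delta_j$ with probability at most $\eta_j$. By~\eqref{eq:total}, the cost is $O(s/\e)$. On Pauli coefficients, $\|\cdot\|_2$ is the $\ell_2$ norm.

\underline{Step 4: Error in operator norm.} Take instead $\kappa=\E\|G\|^2=O(s\log d)$. If $F(X)=y$ has a solution in $\Omega$, it is unique, and its Hermitian part is the new estimate. Otherwise use $0$.

For the analysis, write $Z=Z_1$ for a complex Brownian motion $Z_t$ with the covariance of $Z$. Define $X_t=F^{-1}(F(H_1)+Z_t)$, stopped when $\|X_t-H_1\|$ first equals $\delta_j$. This process stays in $\Omega$ because $\delta_j\le1/16$. Circular symmetry makes all covariations between the complex coordinates of $Z_t$, without conjugation, vanish. Since $F^{-1}$ is holomorphic, It\^o's formula has no drift term:
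\[
\mathrm dX_t=F'(X_t)^{-1}\mathrm dZ_t
\]
until the stopping time. By Proposition~\ref{prop:readout}(i), the real quadratic variation of this martingale at time $1$ is at most the real covariance of $4G/\sqrt{t_j}$. Fact~\ref{fact:maurey} gives
\[
\E\|X_1-H_1\|\le4\,\E\|G\|/\sqrt{t_j}\le\eta_j\delta_j.
\]
So the process is stopped by time $1$ with probability at most $\eta_j$. Otherwise $F(X_1)=y$ and $\|X_1-H_1\|<\delta_j$, and the same bound holds for the Hermitian part of $X_1$. By~\eqref{eq:total}, the cost is $O(s\log(d)/\e)$.

In both cases, the total failure probability, including Lemma~\ref{lem:fock}, is below $1/4+2/100<1/3$.
\end{proof}

\section{Discussion}

The near-equality of parallel and sequential tomography in~\cite{SZ,HLY} is the case $m=s$ of a more general law. In our protocols, Heisenberg scaling comes from squeezing the $s$ modes $U^\dagger V\phi$. These modes do not depend on $U$ when $V$ is a $*$-algebra. For other spaces, a parallel protocol pays for not knowing them in advance, and Theorem~\ref{thm:one}(c) shows that this cost is unavoidable in the worst case. A constant-accuracy estimate locates them well enough. This explains why two rounds suffice, and why one round suffices for evolutions close to the identity.

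Several questions remain. Our lower bounds concern the hardest spaces with given $s$ and $m$. A particular space may contain few unitaries and be much easier, and we do not characterize the complexity of each space. We do not know whether the factor $\log^4d$ can be reduced to $\log s$, which is the least that Theorem~\ref{thm:two}(b) permits in general. Finally, we count only queries and assume that $V$ is known. The gate complexity of the probes, and the number of rounds needed when the ansatz must also be learned, are not addressed here.

\appendix

\section{Proof of Proposition~\ref{prop:round}}\label{app:round}

For the first pair $(L,\kappa)$, output the unitary polar factor of the sample $U+Z$. It is a nearest unitary to the sample, so its error is at most $2\|Z\|$. Adding an independent Gaussian to $Z$ produces the law of $\sigma G$. Jensen's inequality therefore gives $\E\|Z\|^2\le\sigma^2\E\|G\|^2$, and Markov's inequality finishes this case.

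For the second pair, write the samples as $Y_l=U+Z_l$ for $0\le l<L$. We follow the three steps of Section~\ref{sec:upper}. We construct decreasing projectors $P_l$ on the input and $Q_l$ on the output, starting from $P_0=Q_0=I$. They have equal rank $k_l$ and depend only on $Y_0,\dots,Y_{l-1}$.

\medskip\noindent\underline{Step 1: Rows with little noise.} Let
\[
\Sigma_l=\sum_aQ_lB_aP_lB_a^\dagger Q_l.
\]
This matrix does not depend on the choice of orthonormal basis $(B_a)$. By Lemma~\ref{lem:design}, $\Tr\Sigma_l\le sk_l$. Let $Q_{l+1}\preceq Q_l$ be its spectral projector for $(2s,\infty)$, and put $R_l=Q_l-Q_{l+1}$. The rank of $Q_{l+1}$ is at most $k_l/2$.

In a basis that diagonalizes the covariance, $Z_l=\sum_a\sigma_ag_aB_a$ with $0\le\sigma_a\le\sigma$. Conditionally on the earlier samples, both variance parameters of $R_lZ_lP_l$ in Fact~\ref{fact:tropp} are at most $2s\sigma^2$. One is bounded by the definition of $R_l$, and the other by Lemma~\ref{lem:design}. With probability at least $1-\eta$, therefore,
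\begin{equation}\label{eq:good}
\|R_lZ_lP_l\|\le\zeta:=2\sigma\sqrt{s\log(2dL/\eta)}\qquad\text{for all }l.
\end{equation}
For a sufficiently large constant in $\kappa$, we have $\zeta\le\delta/(16L)$.

\medskip\noindent\underline{Step 2: The estimator.} Let $A_l$ be the polar factor of $R_lY_lP_l$, completed if necessary so that $A_lA_l^\dagger=R_l$ and $A_l^\dagger A_l\preceq P_l$. Put $P_{l+1}=P_l-A_l^\dagger A_l$. Then $P_{l+1}$ and $Q_{l+1}$ again have equal rank. Since $k_L\le d/2^L<1$, both $P_L$ and $Q_L$ vanish. Hence $\hU=\sum_lA_l$ is unitary.

\medskip\noindent\underline{Step 3: Accumulation of errors.} Assume~\eqref{eq:good}, and define
\[
e_l=\|Q_lU(I-P_l)\|,\qquad f_l=\|Q_{l+1}U(P_l-P_{l+1})\|=\|Q_{l+1}UA_l^\dagger\|.
\]
Unitarity gives
\[
(R_lUP_l)(R_lUP_l)^\dagger=R_l-R_lU(I-P_l)U^\dagger R_l.
\]
Thus the singular values of $R_lUP_l$, as a map into the range of $R_l$, lie in $[1-e_l^2,1]$. Those of $R_lY_lP_l$ are within $\zeta+e_l^2$ of $1$. It follows that
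\begin{equation}\label{eq:block}
\|A_l-R_lUP_l\|\le2\zeta+e_l^2.
\end{equation}
Also, since $Q_{l+1}R_l=0$,
\[
Q_{l+1}U(R_lUP_l)^\dagger=-Q_{l+1}U(I-P_l)U^\dagger R_l,
\]
which has norm at most $e_l^2$. Together with~\eqref{eq:block}, this gives $f_l\le2\zeta+2e_l^2$.

For operators with mutually orthogonal ranges, or with mutually orthogonal initial spaces, the squared norm of the sum is at most the sum of the squared norms. In particular, $e_{l+1}^2\le e_l^2+f_l^2$. Since $e_0=0$ and $16L\zeta\le1$, induction gives
\[
e_l^2\le16l\zeta^2\le\zeta\qquad\text{and}\qquad f_l\le4\zeta.
\]
Finally, $\sum_lR_lU(I-P_l)=\sum_lQ_{l+1}U(P_l-P_{l+1})$, so
\[
\hU-U=\sum_l(A_l-R_lUP_l)-\sum_lQ_{l+1}U(P_l-P_{l+1}).
\]
The terms of the first sum have orthogonal ranges and norms at most $3\zeta$. The terms of the second have orthogonal initial spaces and norms at most $4\zeta$. Therefore $\|\hU-U\|\le7\sqrt L\,\zeta\le\delta$. \qed

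\section{Proof of Theorem~\ref{thm:two}(b)}

We reduce the problem to concentration of a polynomial on a small cube, prove a one-variable inequality, and take its tensor power. Integrals over the circle and the torus use normalized measure, and function norms are $L^2$ norms.

\medskip\noindent\underline{Step 1: A concentrated polynomial.} Let $p=s-1$, and restrict to $U=\diag(z_1,\dots,z_p,1)$ with $|z_i|=1$. The purified final state of an $n$-query protocol is a vector-valued polynomial $\Psi(z)$ of total degree at most $n$.

Replace the output by a member $\diag(\widehat z,1)$ of this family within diamond distance $\e$ of it, whenever one exists. On success, Fact~\ref{fact:diamond} gives $|z_i-\widehat z_i|\le2\e$ for every $i$. After rounding to a fine grid, we have a finite POVM $\{M_y\}$ that determines every angle within $\alpha=3\e$ with probability at least $2/3$.

The scalar coordinates of the polynomials $M_y^{1/2}\Psi(z)$ have squared norms summing to $1$. At least $2/3$ of this total lies on the cubes of half-width $\alpha$ around the respective estimates. Choose a coordinate with at least this proportion on its cube, and rotate the variables. We obtain a nonzero polynomial $f$ of total degree at most $n$ with
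\begin{equation}\label{eq:conc}
\int_{\mathcal J^p}|f|^2\ge\tfrac23\|f\|^2,\qquad\mathcal J=[-\alpha,\alpha].
\end{equation}

\medskip\noindent\underline{Step 2: One variable.} For $0<\mu\le1$, put $r=e^{-\mu\alpha}$. Define an operator $A$ from the Hardy space of the disc to $L^2(\mathcal J)$ by $(AF)(t)=F(re^{it})$. We claim that
\begin{equation}\label{eq:hardy}
\|A\|^2\le\exp\bigl(C\mu-c\mu\log(1/\mu)\bigr).
\end{equation}
On $[-\pi,\pi]$, the Poisson kernel $\mathsf P_r(t)$ is comparable to $\mu\alpha/((\mu\alpha)^2+t^2)$. Since $\alpha\le3/8$, its mass on $|t|\ge\alpha$ is at most $C_1\mu$, and its mass on $|t|>3\alpha$ is at least $c\mu$.

Let $O$ be the outer function whose boundary modulus is $1$ on $2\mathcal J$ and $\mu^{-1/2}$ elsewhere. Its log modulus is the Poisson integral of its boundary log modulus. Hence
\[
|O(re^{it})|^2\ge e^{c\mu\log(1/\mu)}\qquad(t\in\mathcal J).
\]
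The function $OF$ is in the Hardy space, so its values on the circle of radius $r$ are $\mathsf P_r*(OF)$. Split its boundary values between $2\mathcal J$ and the complement. Young's inequality and Cauchy--Schwarz give
\[
\|1_{\mathcal J}\,\mathsf P_r*(OF)\|\le\|1_{2\mathcal J}F\|+C_1\mu\cdot\mu^{-1/2}\|1_{(2\mathcal J)^c}F\|\le\sqrt{1+C_1^2\mu}\,\|F\|.
\]
The last two displays prove~\eqref{eq:hardy}.

\medskip\noindent\underline{Step 3: Tensor powers.} Apply $A^{\otimes p}$ to $F(z)=f(z/r)$. Orthogonality of the monomials gives $\|F\|\le r^{-n}\|f\|$. By~\eqref{eq:conc} and~\eqref{eq:hardy},
\[
\tfrac23\le\exp\bigl(Cp\mu-cp\mu\log(1/\mu)+2\mu\alpha n\bigr).
\]
Taking $\mu=1/p$ yields $6\e n/p\ge c\log p-C-\log(3/2)$. For sufficiently large $s$, this is $n=\Omega(s\log(s)/\e)$. \qed

\end{document}
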